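\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sair}{\sigma_{\mathrm{air}}^2}

\title{A Convexity Proof of Convergence for Federated Averaging with Energy-Difference Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resource-element energy difference (REED) lets a wireless server estimate a signed average of client updates from received energies alone. Chen and Bozorgasl introduced the scheme and proved a nonconvex stationarity bound for Federated Averaging (FedAvg) with REED. As is customary for FedAvg, their proof estimates the linear and quadratic terms of the smoothness inequality separately and then balances the two estimates.

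This paper replaces both estimates, and the balancing step, by one use of convexity. Once the square is completed, the vector to be bounded is a convex combination of a noisy gradient and the client drift. Convexity also reduces the channel-error calculation to a single client.

The resulting proof is self-contained and gives the original theorem with smaller constants. The cubic drift term disappears, the gradient-noise term improves by a factor equal to the number of local steps, and the original inequality is seen to hold for every positive stepsize.
\end{abstract}

\section{Introduction}

In Federated Averaging (FedAvg), clients take several stochastic-gradient steps on their own data and a server averages the resulting increments~\cite{McMahan}. Over a wireless uplink, superposition can perform the averaging~\cite{ZhuBAA}. Noncoherent schemes do this without instantaneous channel knowledge, at the price of a random aggregation error. Examples are NCAirFL, which uses dithering and error feedback~\cite{Wen}, and the resource-element energy difference (REED) scheme of Chen and Bozorgasl~\cite{REED}. The main theorem of~\cite{REED} bounds the average squared gradient norm of FedAvg under the REED error.

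The usual route to such bounds starts from smoothness, which produces an inner product and a squared update norm. These are then treated separately. Yu, Yang, and Zhu do so at every local step, using the polarization identity and a bounded-gradient drift estimate~\cite{Yu}. Huo \emph{et al.}~\cite{Huo} and Wang \emph{et al.}~\cite{FedNova} treat a whole round as one biased gradient step, and Ajalloeian and Stich analyze biased gradient steps in general~\cite{AS}. Round-level descent inequalities remain the basic tool in recent work~\cite{WangABC}. A difficulty at the round level is that gradient noise moves the local iterates, so the noise and the drift are correlated.

This paper keeps the two smoothness terms together. Let $v$ be the current gradient, $\xi$ the average gradient noise, $\delta$ the average drift, and $\lambda\in(0,1)$ the normalized stepsize. Apart from the channel error, the change in the objective is controlled by the squared norm of
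\[
(1-\lambda)\Big(v-\frac{\lambda}{1-\lambda}\,\xi\Big)+\lambda(-\delta).
\]
Convexity separates $\xi$ from $\delta$, whatever their correlation. It leaves $\xi$ beside $v$, to which it is orthogonal, and the weight $1-\lambda$ supplies the descent.

The paper makes three contributions.
\begin{itemize}
\item A proof of \cite[Theorem~1]{REED} that needs no inner-product estimate, no second-moment estimate for the FedAvg increment, and no absorption of error terms.
\item A direct derivation of the REED error bound, with the original constant, for all chip weights at once.
\item A sharper conclusion from the same argument, which also removes the stepsize hypothesis from the original theorem.
\end{itemize}

Section~\ref{sec:reed} describes REED and its error. Section~\ref{sec:conv} states the convergence results, Section~\ref{sec:compare} compares the argument with earlier ones, and Section~\ref{sec:end} concludes. The appendices contain all proofs and use no result from~\cite{REED}.

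\section{Signed Aggregation with REED}
\label{sec:reed}

\subsection{Paired-Energy Estimator}

We recall the scheme of~\cite{REED} in vector form. Client $k\in\{1,\dots,K\}$ holds $\Delta_k\in\mathbb R^d$, and the target is $\bar\Delta=\frac1K\sum_k\Delta_k$. Write $[u]_\pm=\max\{\pm u,0\}$. Fix a gain $\eta>0$ and chip weights $c_1,\dots,c_M\ge0$ with sum $C_M>0$.

Each coordinate $j$, chip $m$, and sign $\pm$ has its own resource element. The transmitted and received symbols on it are
\begin{align*}
a_{k,j,m,\pm}&=\frac{e^{\mathrm i\phi_{k,j,m,\pm}}}{\mu_k}
\sqrt{\frac{\eta c_m[\Delta_{k,j}]_\pm}{K}},\\
y_{j,m,\pm}&=\sum_{k=1}^K h_{k,j,m,\pm}\,a_{k,j,m,\pm}+z_{j,m,\pm}.
\end{align*}
Here the $\phi$ are dithering phases, $h_{k,j,m,\pm}\sim\mathcal{CN}(0,\mu_k^2)$, and $z_{j,m,\pm}\sim\mathcal{CN}(0,\sigma_z^2)$. For each $j$, the fading and noise variables are mutually independent, and independent of the inputs and phases. The server computes
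\begin{equation}
\widehat\Delta_j=\frac1{\eta C_M}\sum_{m=1}^M
\big(|y_{j,m,+}|^2-|y_{j,m,-}|^2\big).
\label{eq:estimator}
\end{equation}
Single-shot REED is the case $M=c_1=1$.

\subsection{Aggregation Error}

\begin{lemma}[Error of the paired-energy estimator]
\label{lem:error}
Fix inputs with $\|\Delta_k\|\le B$ for all $k$, and put $b=\sqrt d\,\sigma_z^2/(\eta C_M)$. Then $\varepsilon=\widehat\Delta-\bar\Delta$ has mean zero, and
\begin{align}
\E\|\varepsilon\|^2
&\le\sum_{m=1}^M\Big[\Big(\frac{c_m}{C_M}B+b\Big)^2+b^2\Big]
\label{eq:air}\\
&=\frac{\sum_m c_m^2}{C_M^2}B^2
+\frac{2\sigma_z^2\sqrt d}{\eta C_M}B
+\frac{2dM\sigma_z^4}{\eta^2C_M^2}.\notag
\end{align}
\end{lemma}

Appendix~\ref{app:error} proves the lemma.

\section{FedAvg with REED and Its Convergence}
\label{sec:conv}

The objective is $F=\frac1K\sum_k f_k$ on $\mathbb R^d$, and the initial point $w^0$ is fixed. In round $t$, client $k$ starts from $w_{k,0}^t=w^t$ and computes
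\[
w_{k,q+1}^t=w_{k,q}^t-\beta g_{k,q}^t,\qquad q=0,\dots,Q-1,
\]
with stepsize $\beta>0$. Its increment is $\Delta_k^t=w_{k,Q}^t-w^t$. The server sets
\[
w^{t+1}=w^t+\bar\Delta^t+\varepsilon^t,
\qquad \bar\Delta^t=\frac1K\sum_k\Delta_k^t,
\]
where $\varepsilon^t$ is the aggregation error.

\subsection{Assumptions}

Let $\cF_t$ be the history before round $t$. Let $\cF_{t,q}$ add to it all clients' stochastic gradients from steps $0,\dots,q-1$ of that round. Write $\xi_{k,q}^t=g_{k,q}^t-\nabla f_k(w_{k,q}^t)$ for the gradient noise.

\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item Every $\nabla f_k$ is $L$-Lipschitz, with $L>0$, and $F\ge F_\star$.
\item $\E[\xi_{k,q}^t\mid\cF_{t,q}]=0$.
\item $\|g_{k,q}^t\|\le G$ almost surely, with $G>0$.
\item $\E\|\xi_{k,q}^t\|^2\le\sigma_g^2$, and $\E\langle\xi_{k,q}^t,\xi_{l,q}^t\rangle=0$ for $k\ne l$.
\item $\E[\varepsilon^t\mid\cF_t,\{\Delta_k^t\}_k]=0$ and $\E\|\varepsilon^t\|^2\le\sair$.
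\end{enumerate}

These are the hypotheses of \cite[Theorem~1]{REED}. Assumption (A4) is needed only in this weaker, unconditional form. In (A2), the usual conditioning on the past is written out; see Remark~\ref{rem:conditioning}.

By (A3), $\|\Delta_k^t\|\le\beta QG$. Hence, for REED with a fresh channel in each round, Lemma~\ref{lem:error} proves (A5) with $\sair$ equal to the right side of \eqref{eq:air} at $B=\beta QG$. These are exactly the single-shot and chip-diverse values in~\cite{REED}. Any other valid $\sair$, for instance one for non-Rayleigh fading, is also allowed.

\subsection{Nonconvex Convergence}

\begin{theorem}[FedAvg with REED]
\label{thm:main}
Assume (A1)--(A5) and $\lambda\triangleq L\beta Q<1$. For every $T\ge1$,
\begin{equation}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w^t)\|^2
\le{}&\frac{2(F(w^0)-F_\star)}{\beta QT}+\frac{\lambda^2G^2}{4}\\
&+\frac{L\beta\,\sigma_g^2}{(1-\lambda)K}+\frac{L}{\beta Q}\sair .
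\end{aligned}
\label{eq:main}
\end{equation}
\end{theorem}

Comparing terms gives the theorem of Chen and Bozorgasl, who state it for $\beta\le1/(8LQ)$.

\begin{corollary}[The original bound, for all stepsizes]
\label{cor:original}
Assume (A1)--(A5). For every $\beta>0$ and $T\ge1$,
\begin{equation}
\begin{aligned}
&\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w^t)\|^2
\le\frac{4(F(w^0)-F_\star)}{\beta QT}+2L^2\beta^2Q^2G^2\\
&\qquad+8L^3\beta^3Q^3G^2+\frac{4L\beta Q}{K}\sigma_g^2
+\frac{2L}{\beta Q}\sair .
\end{aligned}
\label{eq:original}
\end{equation}
\end{corollary}

The energy-constrained rate of~\cite{REED} follows with the same gain as there.

\begin{corollary}[Rate under an energy budget]
\label{cor:rate}
Assume (A1)--(A4), let $E_1,\dots,E_K>0$, and use REED with
\[
\eta=\frac{K\sqrt d\,\min_k(E_k\mu_k^2)}{C_M\beta QG}.
\]
In each round, client $k$ then spends average energy at most $E_k$ per coordinate. If $\beta=\Theta(T^{-1/2})$ and the system parameters are fixed, the left side of \eqref{eq:original} is $O(T^{-1/2})$.
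\end{corollary}

Appendix~\ref{app:conv} proves all three statements.

\begin{remark}[Conditioning in (A2)]
\label{rem:conditioning}
In~\cite{REED}, unbiasedness is written conditionally on $w_{k,q}^t$ alone. Step~2 of the proof there uses it in the usual sense, to conclude that the averaged gradient noise is orthogonal to $\nabla F(w^t)$. To obtain \eqref{eq:original}, we need no more than that. Without orthogonality between local steps, (A4) and convexity still give $\E\|\xi\|^2\le\sigma_g^2/K$ in \eqref{eq:noise} below. This multiplies the third term of \eqref{eq:main} by $Q$, and the proof of Corollary~\ref{cor:original} is unchanged.
\end{remark}

\section{Comparison with Earlier Proofs}
\label{sec:compare}

\subsection{Steps Removed}

The only earlier proof of \eqref{eq:original} known to us is that of~\cite{REED}. It bounds the inner product $\E\langle\nabla F(w^t),\bar\Delta^t\rangle$ by Young's inequality and a drift sum. It bounds $\E\|\bar\Delta^t\|^2$ by three successive norm splittings and a second use of the drift sum. The latter estimate brings back $\|\nabla F(w^t)\|^2$ with the wrong sign, and this term must be absorbed. That is the origin of both the cubic term and the condition $\lambda\le1/8$.

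The shortest alternative we know is to adapt the polarization argument of~\cite{Yu,FedNova}. At the round level, it expands the inner product into three squares, splits the second moment of the update into signal and noise, and cancels an auxiliary squared norm between the two results. The single inequality \eqref{eq:key} below does the work of these three steps, and the auxiliary norm never appears.

Quoting the existing results would not avoid this work. The theorem in~\cite{Yu} has no channel error and averages over virtual intermediate iterates. The descent lemma in~\cite{AS} takes the bias to be a function of the current point, so the random drift would first have to be centered and its fluctuation estimated together with the noise. The crude bound $\|\bar\Delta^t\|\le\beta QG$ gives the rate, but not \eqref{eq:original}: it leaves a term of order $\lambda G^2$ that does not decrease with $K$ or $M$.

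For the channel, \cite{REED} expands the scalar variance into three contributions and sums each over the coordinates. Lemma~\ref{lem:error} leaves the variance as a squared norm, so only one client needs to be examined.

\subsection{Ingredients Retained}

The individual tools are classical. Smoothness followed by telescoping is the standard nonconvex framework~\cite{GL}. The drift bound appears in~\cite{Yu,REED}, and variance reduction across both clients and local steps is familiar for ideal channels~\cite{Yu,FedNova}. The Gaussian-energy observation that opens Appendix~\ref{app:error} is the one used in~\cite{REED}. Splitting a squared norm so as to separate a contracted term from a drift is familiar from the analysis of moving-average estimators; see, e.g., \cite{WFL}. The contribution here is to apply such a split to the completed square of a FedAvg round, with the noise grouped with the gradient.

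\section{Conclusion}
\label{sec:end}

The convergence theorem for FedAvg with REED follows from a completed square, orthogonality of the noise, and one convexity inequality. The argument improves each term of the original bound. It uses the channel only through (A5), so it applies equally to any conditionally unbiased aggregation rule with bounded mean-square error.

\appendices

\section{Proof for the REED Estimator}
\label{app:error}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Condition on the phases. Each $y_{j,m,\pm}$ is a centered circular Gaussian. Thus $|y_{j,m,\pm}|^2/(\eta C_M)$ is exponential, with mean
\begin{equation}
\nu_{j,m,\pm}=\frac1K\sum_{k=1}^K
\Big(\frac{c_m}{C_M}[\Delta_{k,j}]_\pm+\frac b{\sqrt d}\Big)
\label{eq:nu}
\end{equation}
and variance $\nu_{j,m,\pm}^2$. Since $\sum_m(\nu_{j,m,+}-\nu_{j,m,-})=\bar\Delta_j$, the estimator is unbiased. The energies in \eqref{eq:estimator} are independent, so
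\[
\E\|\varepsilon\|^2=\sum_{m=1}^M\|\nu_m\|^2,
\qquad \nu_m=(\nu_{j,m,\pm})_{j,\pm}\in\mathbb R^{2d}.
\]
By \eqref{eq:nu}, $\nu_m$ is an average of $K$ vectors, one per client. In the $k$th vector, $d$ entries are $\frac{c_m}{C_M}|\Delta_{k,j}|+b/\sqrt d$, and the other $d$ equal $b/\sqrt d$. The first block has norm at most $\frac{c_m}{C_M}B+b$ by the triangle inequality, and the second has norm $b$. By convexity, $\|\nu_m\|^2\le(\frac{c_m}{C_M}B+b)^2+b^2$.
\end{proof}

\section{Proofs of the Convergence Results}
\label{app:conv}

\subsection{Proof of Theorem~\ref{thm:main}}

The iterates are square integrable by (A3) and (A5), so all expectations below are finite by (A1).

\paragraph*{Step 1: drift and noise}
Fix $t$, put $v=\nabla F(w^t)$, and define
\[
\delta=\frac1{KQ}\sum_{k,q}\big(\nabla f_k(w_{k,q}^t)-\nabla f_k(w^t)\big),
\quad
\xi=\frac1{KQ}\sum_{k,q}\xi_{k,q}^t .
\]
Then $L\bar\Delta^t=-\lambda(v+\delta+\xi)$. By (A1) and (A3), the $(k,q)$ summand of $\delta$ has norm at most $L\beta qG$. By (A2), each $\xi_{k,q}^t$ is orthogonal in $L^2$ to $v$ and to the noises of earlier steps. By (A4), it is orthogonal to the other noises of the same step. Hence
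\begin{equation}
\|\delta\|\le\frac{\lambda G}{2},\qquad
\E\langle v,\xi\rangle=0,\qquad
\E\|\xi\|^2\le\frac{\sigma_g^2}{KQ}.
\label{eq:noise}
\end{equation}

\paragraph*{Step 2: convexity}
We have
\[
v+L\bar\Delta^t=(1-\lambda)\Big(v-\frac{\lambda\xi}{1-\lambda}\Big)+\lambda(-\delta).
\]
Convexity of $\|\cdot\|^2$ and then \eqref{eq:noise} give
\begin{equation}
\begin{aligned}
\E\|v+L\bar\Delta^t\|^2
&\le(1-\lambda)\,\E\Big\|v-\frac{\lambda\xi}{1-\lambda}\Big\|^2
+\lambda\,\E\|\delta\|^2\\
&\le(1-\lambda)\,\E\|v\|^2
+\frac{\lambda^2\sigma_g^2}{(1-\lambda)KQ}+\frac{\lambda^3G^2}{4}.
\end{aligned}
\label{eq:key}
\end{equation}

\paragraph*{Step 3: summation}
An $L$-Lipschitz gradient implies $F(w^t+x)-F(w^t)\le\langle v,x\rangle+\frac L2\|x\|^2$ for all $x$ \cite[Lemma~1.2.3]{Nesterov}. Equivalently,
\[
2L\big(F(w^t+x)-F(w^t)\big)\le\|v+Lx\|^2-\|v\|^2 .
\]
Take $x=\bar\Delta^t+\varepsilon^t$. By (A5), $\varepsilon^t$ is orthogonal to $v+L\bar\Delta^t$, so \eqref{eq:key} yields
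\[
\begin{aligned}
2L\,\E[F(w^{t+1})-F(w^t)]
\le{}&-\lambda\,\E\|\nabla F(w^t)\|^2+\frac{\lambda^3G^2}{4}\\
&+\frac{\lambda^2\sigma_g^2}{(1-\lambda)KQ}+L^2\sair .
\end{aligned}
\]
Sum over $t<T$, use $F(w^T)\ge F_\star$, and divide by $\lambda T$ to obtain \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:original}}

If $\lambda\le3/4$, then $1/(1-\lambda)\le4$, and each term of \eqref{eq:main} is at most its counterpart in \eqref{eq:original}. This covers the range $\lambda\le1/8$ of~\cite{REED}. If $\lambda>3/4$, then $\nabla F(w^t)=\frac1K\sum_k\E[g_{k,0}^t\mid w^t]$ has norm at most $G$. The left side of \eqref{eq:original} is therefore at most $G^2\le2\lambda^2G^2$, which is the second term on the right. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Put $B=\beta QG$. Since $\|\Delta_k^t\|_1\le\sqrt d\,B$, the average energy of client $k$ is
\[
\frac1d\sum_{j,m,\pm}|a_{k,j,m,\pm}|^2
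=\frac{\eta C_M\|\Delta_k^t\|_1}{K\mu_k^2d}\le E_k .
\]
For this gain, $b=B\sigma_z^2/(K\min_k(E_k\mu_k^2))$. Thus \eqref{eq:air} is a fixed multiple of $B^2$, and $\sair=O(\beta^2)$. With $\beta=\Theta(T^{-1/2})$, every term on the right of \eqref{eq:original} is $O(T^{-1/2})$. \qed

\begin{thebibliography}{12}

\bibitem{McMahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{ZhuBAA}
G.~Zhu, Y.~Wang, and K.~Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, no.~1, 2020.

\bibitem{Wen}
H.~Wen, N.~Michelusi, O.~Simeone, Y.~Yang, and H.~Xing, ``Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling,'' arXiv:2609.08312, 2026.

\bibitem{REED}
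H.~Chen and Z.~Bozorgasl, ``Resource-element energy difference for noncoherent over-the-air federated learning,'' arXiv:2605.07263, 2026.

\bibitem{Yu}
H.~Yu, S.~Yang, and S.~Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' in \emph{Proc. AAAI}, 2019, arXiv:1807.06629.

\bibitem{Huo}
Z.~Huo, Q.~Yang, B.~Gu, L.~Carin, and H.~Huang, ``Faster on-device training using new federated momentum algorithm,'' arXiv:2002.02090, 2020.

\bibitem{FedNova}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020, arXiv:2007.07481.

\bibitem{AS}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{WangABC}
Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu, ``On federated averaging with partial participation under a general variance condition,'' arXiv:2611.14239, 2026.

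\bibitem{GL}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, 2013.

\bibitem{WFL}
M.~Wang, E.~X. Fang, and H.~Liu, ``Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions,'' \emph{Math. Program.}, vol.~161, 2017.

\bibitem{Nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\end{document}
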